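\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[top=1.37in, bottom=1.37in, left=1.1in, right=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\X}{\mathbb X_n}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\tT}{\tilde T}

\begin{document}
\title{An Elementary Proof of the Bernstein-von Mises Theorem for Minimum Hellinger Distance Estimates with Random Histogram Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A posterior over densities becomes a posterior over parameters when each density is replaced by the nearest member of a parametric family in Hellinger distance. Wu and Hooker stated a Bernstein-von Mises theorem for this construction under histogram priors with a deterministic or a random number of bins. This paper gives a short proof from a counting inequality and the central limit theorem for exponentially weighted sums. It needs no likelihood expansion, change of measure, empirical process theory or imported contraction rate. The original statement omits a no-bias condition and is false without it. We show that this condition is necessary and sufficient, leaving aside the uniform density when the number of bins is random. We then verify it over the full original range of smoothness of the density, whenever the influence function has H\"older exponent above $1/2$. Examples show that the uniform density must be left aside and that the threshold $1/2$ cannot be lowered.
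\end{abstract}

\section{Introduction}

This paper gives an elementary account of the efficiency of Bayesian minimum Hellinger distance methods. Such methods are designed to resist outliers, and the question is whether this resistance costs any precision when the parametric model is correct.

Let $X_1,\ldots,X_n$ be independent observations from a density $g_0$, and let $\mathscr F=\{f_\theta:\theta\in\Theta\}$ be a parametric family. Write $T(g)$ for the parameter whose density is closest to $g$ in Hellinger distance. Beran \cite{Beran} showed that $T$, evaluated at a kernel density estimate, is both robust and efficient. Wu and Hooker \cite{WH} placed a random histogram prior on $g$ and proposed two methods. MHB evaluates $T$ at the posterior mean density, and BMH reports the posterior distribution of $T(g)$. Their main result, Theorem 4 of \cite{WH}, is a Bernstein-von Mises (BvM) theorem for BMH when $g_0$ has H\"older exponent $\beta>1/2$. The number of bins $k$ may be deterministic or random.

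The argument of \cite{WH} follows Castillo and Rousseau \cite{CR}, whose Theorem 4.2 is the closest earlier result. It localizes the posterior by a contraction theorem, expands the likelihood inside a Laplace transform, changes variables on the simplex, and controls the random $k$ by a maximal inequality. The Laplace transform approach is also taken for deterministic $k$ in \cite{LTCR}. More recently, Rosa \cite{Rosa} has replaced it by Stein's method on the statistical manifold, localized to posterior contraction sets, with applications to integral functionals of histograms.

Our proof has two ingredients. The first is that, \emph{for every sample}, a posterior draw with $k$ bins is close to the ordinary histogram of the data on every refinement of its partition. The posterior thus obeys a selection rule of the kind introduced by Lepski \cite{Lepski}. This follows in a few lines from a lower bound on the marginal likelihood, of a type familiar from stochastic complexity \cite{HH,RSY}. It controls both the nonlinearity of $T$ and the bias caused by a random $k$, and we are not aware of an earlier use of it for this purpose. The second ingredient is classical: a Dirichlet posterior can be generated by giving exponential weights to the observations. This is the Bayesian bootstrap \cite{Rubin,Lo}. We use it as Ray and van der Vaart \cite[Section 2.1]{RV} do for the Dirichlet process; see also \cite{BG}. One set of weights serves every $k$, so a single central limit theorem covers both priors.

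The statement in \cite{WH} needs a correction. It asks only that the influence function of $T$ be bounded and nonzero, and in that generality it is false for both priors. The cause is a bias of the kind found for linear functionals in \cite{RR,CR}. Theorem \ref{thm:iff} keeps the original hypotheses, except for excluding the uniform density when $k$ is random, and determines exactly when the conclusion holds. Theorem \ref{thm:bvm} obtains the conclusion for both priors and every $\beta>1/2$ when the influence function has H\"older exponent above $1/2$, and in particular when it is as smooth as $g_0$.

Section 2 describes the functional and the priors and proves concentration of the posterior. Section 3 proves the BvM theorem for BMH and deduces the efficiency of MHB. Section 4 contains the counterexamples, which play no part in the proofs, and Section 5 gives some discussion.

\section{Minimum Hellinger Distance Estimates}

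All densities are on $[0,1]$. We write $\X$ for the sample, $\Pn u=n^{-1}\sum_i u(X_i)$, $G_0u=\int ug_0$, and $\|\cdot\|$ for the $L_2$ norm. The Hellinger distance $h(f,g)=\|f^{1/2}-g^{1/2}\|$ and the divergence $D(f,g)=\int f\log(f/g)$ satisfy the standard inequalities
\[
\|f-g\|_1\le 2h(f,g),\qquad h^2(f,g)\le D(f,g).
\]
The H\"older class of exponent $\beta$ is denoted by $\mathscr C^\beta$. Exponents are taken in $(0,1]$, which loses nothing because smoother functions are Lipschitz. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, the sample or the number of bins.

Let $T(g)$ be a measurable choice of minimizer of $\theta\mapsto h(f_\theta,g)$. For a prior $\pi$ on densities, BMH is the law of $T(g)$ under $\pi(\cdot\mid\X)$, and MHB is $T(g_n^*)$ with $g_n^*=\int g\,\pi(dg\mid\X)$.

\subsection{Influence Function and Information}

Put $s_\theta=f_\theta^{1/2}$. The following conditions describe the setting of \cite{WH}. We allow a vector parameter and do not require $g_0\in\mathscr F$.

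\begin{description}
\item[A1] The set $\Theta\subset\mathbb R^d$ is compact and $\theta\mapsto s_\theta$ is continuous in $L_2$. The minimizer $\theta_0=T(g_0)$ is unique and interior to $\Theta$.
\item[A2] Near $\theta_0$ the map $\theta\mapsto s_\theta$ has an $L_2$ derivative $\dot s_\theta$, which has an $L_2$ derivative $\ddot s_{\theta_0}$ at $\theta_0$. The matrix $H=-\int\ddot s_{\theta_0}g_0^{1/2}$ is invertible, and
$\tT=H^{-1}\dot s_{\theta_0}/(2g_0^{1/2})$ is bounded and nonzero.
\item[A3] The density $g_0$ is bounded away from zero and lies in $\mathscr C^\beta$ for some $\beta>1/2$.
\end{description}

The first lemma combines the linearization of \cite{Beran} with the square root identity used in \cite[Example 4.3]{CR}.

\begin{Lemma}\label{lem:T}
Under A1 and A2 we have $G_0\tT=0$ and, as $h(g,g_0)\to0$,
\[
T(g)-\theta_0=\int\tT g+o\Big(\Big|\int\tT g\Big|\Big)+O\big(h^2(g,g_0)\big).
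\]
\end{Lemma}

\begin{proof}
Let $\theta=T(g)$. The triangle inequality gives $h(f_\theta,g_0)\le h(f_{\theta_0},g_0)+2h(g,g_0)$, so $\theta\to\theta_0$ by compactness and uniqueness. Thus $\theta$ is eventually an interior maximizer of $t\mapsto\int s_tg^{1/2}$, and
\[
0=\int\dot s_\theta g^{1/2}=\int\dot s_{\theta_0}g^{1/2}-H(\theta-\theta_0)+o(|\theta-\theta_0|).
\]
Taking $g=g_0$ gives $G_0\tT=0$. In general we obtain $\theta-\theta_0=y+o(|y|)$, where
\[
y=H^{-1}\int\dot s_{\theta_0}g^{1/2}=2\int\tT g^{1/2}g_0^{1/2}=\int\tT g-\int\tT\,(g^{1/2}-g_0^{1/2})^2 .
\]
The last integral is $O(h^2(g,g_0))$ because $\tT$ is bounded.
\end{proof}

Along a submodel $(1+tq)g_0$ with bounded score $q$, the lemma shows that $T$ has derivative $G_0(\tT q)$ at $t=0$. Hence $\tT$ is the efficient influence function, and the information bound is $V=G_0(\tT\tT^\top)$. If $g_0=f_{\theta_0}$, differentiating $\int\dot s_\theta s_\theta=0$ gives $H=\int\dot s_{\theta_0}\dot s_{\theta_0}^\top=I(\theta_0)/4$, where $I$ is the Fisher information. In that case $V=I(\theta_0)^{-1}$.

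\subsection{Prior on Density Functions}

Divide $[0,1]$ into $k$ equal bins $I_1,\ldots,I_k$, and let $u_{[k]}$ be obtained by averaging a function $u$ over each bin. Given $k$, the prior sets $g=k\omega_j$ on $I_j$, where
\[
\omega\sim{\rm Dirichlet}(\alpha_{1,k},\ldots,\alpha_{k,k}),\qquad c_1k^{-a}\le\alpha_{j,k}\le c_2,
\]
for fixed $a,c_1,c_2>0$. Let $p_m$ be the prior probability that $k=m$. The two priors of \cite{WH} are
\begin{align*}
\pi_1&:\quad k=K_n=\lfloor n^{1/2}(\log n)^{-2}\rfloor,\\
\pi_2&:\quad e^{-b_1m\log m}\le p_m\le e^{-b_2m\log m}\quad\text{for all large }m,
\end{align*}
with $b_1,b_2>0$. We take $n\ge2$ large enough that $K_n\ge1$. For either prior, $p_m\ge(nm)^{-Cm}$ whenever $p_m>0$.

Write $L(g)=\prod_ig(X_i)$ and $Z=\int L\,d\pi$. For the partition into $m$ bins, let $N_j$ be the number of observations in bin $j$, and let $\hat g_m$ be the ordinary histogram, equal to $mN_j/n$ on that bin. We will use two facts:
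\begin{gather}
L(\hat g_m)=L(g)\,e^{nD(\hat g_m,g)}\quad\text{for every positive density $g$ constant on these bins},\label{eq:lik}\\
\frac{n!}{\prod_jN_j!}\prod_j(N_j/n)^{N_j}\le1.\label{eq:mult}
\end{gather}
The first restates the definition of $D$. The second holds because its left side is a multinomial probability.

\begin{Lemma}\label{lem:fit}
For either prior and every sample,
\begin{equation}\label{eq:Z}
Z\ge(nm)^{-Cm}L(\hat g_m)\quad\text{whenever }p_m>0.
\end{equation}
Moreover, with posterior probability at least $1-1/n$, the pair $(k,g)$ satisfies
\begin{equation}\label{eq:fit}
h^2(\hat g_m,g)\le\frac{Cm\log(nm)}{n}\quad\text{for all multiples $m$ of $k$ with }p_m>0.
\end{equation}
\end{Lemma}

\begin{proof}
Put $(x)_N=x(x+1)\cdots(x+N-1)$ and $A=\sum_j\alpha_{j,m}\le c_2m$. For $x>0$ and $0\le N\le n$,
\[
(x)_N\ge\frac{\min(x,1)}{n}\,N!,\qquad (A)_n\le n!\prod_{i=1}^n(1+A/i)\le n!\,(en)^A.
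\]
Keeping only the contribution of $k=m$ to $Z$ and using the formula for Dirichlet moments, we get
\[
Z\ge p_m\,m^n\frac{\prod_j(\alpha_{j,m})_{N_j}}{(A)_n}\ge(nm)^{-Cm}\,m^n\frac{\prod_jN_j!}{n!}\ge(nm)^{-Cm}L(\hat g_m),
\]
where the last step is (\ref{eq:mult}). Next, Bayes' formula gives
\[
\pi(L(g)<Z/n\mid\X)=Z^{-1}\int_{L<Z/n}L\,d\pi\le1/n.
\]
If $L(g)\ge Z/n$, then (\ref{eq:Z}) gives $L(\hat g_m)/L(g)\le n(nm)^{Cm}$ for all $m$ with $p_m>0$. When $k$ divides $m$, the density $g$ is constant on the $m$ bins, so (\ref{eq:lik}) and $h^2\le D$ yield (\ref{eq:fit}).
\end{proof}

\subsection{Concentration of the Posterior}

Under $\pi_2$, uniform data give the posterior no reason to use many bins. Section 4 shows that the BvM theorem can then fail, so we assume:
\begin{description}
\item[A4] If the prior is $\pi_2$, then $g_0$ is not the uniform density.
\end{description}

\begin{Lemma}\label{lem:conc}
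Assume A3 and A4. For either prior there are sets $B_n$ of pairs $(k,g)$, depending on the sample, such that $\pi(B_n\mid\X)\ge1-2/n$ with probability tending to one, and every pair in $B_n$ satisfies (\ref{eq:fit}) and
\[
k\le K_n,\qquad h^2(g,g_0)\le\frac{C}{\sqrt n\log n},\qquad k\ge cn^{1/12}.
\]
\end{Lemma}

\begin{proof}
We take the three bounds in turn. The first and third are trivial under $\pi_1$. Note that $\|g_0-g_{0[m]}\|_\infty\le Cm^{-\beta}$ and $g_{0[m]}\ge c$ by A3.

Part 1: This is the usual argument for discarding a set of small prior mass, as in \cite{GGV}. Let $r=\lceil n^{1/(2\beta+1)}\rceil$, so that $r\log n=o(K_n)$ because $\beta>1/2$. For large $n$, (\ref{eq:Z}) and (\ref{eq:lik}) give $Z\ge(nr)^{-Cr}L(g_{0[r]})$. Therefore
\[
\pi_2(k>K_n\mid\X)\le(nr)^{Cr}\cdot\frac{L(g_0)}{L(g_{0[r]})}\cdot\int_{k>K_n}\frac{L(g)}{L(g_0)}\,d\pi_2 .
\]
The second factor has mean $\{1+\int(g_0-g_{0[r]})^2/g_{0[r]}\}^n\le e^{Cnr^{-2\beta}}\le e^{Cr}$. The third has mean $\sum_{m>K_n}p_m\le e^{-K_n}$. By Markov's inequality, with probability at least $1-2/n$ neither exceeds $n$ times its mean. On that event $\pi_2(k>K_n\mid\X)\le e^{Cr\log n-K_n}\le1/n$ for large $n$.

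Part 2: We use the method of types \cite[Chapter 11]{CT}. There are at most $(n+1)^m$ vectors of counts for $m$ bins, so (\ref{eq:lik}) and (\ref{eq:mult}) give
\[
E\,e^{nD(\hat g_m,g_{0[m]})}=\sum_{N_1+\cdots+N_m=n}\frac{n!}{\prod_jN_j!}\prod_j(N_j/n)^{N_j}\le(n+1)^m.
\]
Hence, outside an event of probability at most $\sum_{m\ge1}(n+1)^{-m}=1/n$, we have $h^2(\hat g_m,g_{0[m]})\le2m\log(n+1)/n$ for all $m$. For such samples let $B_n$ consist of the pairs satisfying (\ref{eq:fit}) and $k\le K_n$, and for other samples let it be empty. Lemma \ref{lem:fit} and Part 1 show that $B_n$ has the required mass. Given $(k,g)\in B_n$, let $m$ be the least multiple of $k$ with $m\ge K_n$. Then $m<2K_n$, and $p_m>0$ for large $n$. Passing from $g$ to $g_0$ through $\hat g_m$ and $g_{0[m]}$ gives
\[
h^2(g,g_0)\le C\Big(\frac{K_n\log n}{n}+K_n^{-2\beta}\Big)\le\frac{C}{\sqrt n\log n}.
\]

Part 3: Let $\delta=\max g_0-\min g_0>0$. On the closure of some bin $I_j$, the oscillation of $g_0$ is at least $\delta/k$, so $|g_0-k\omega_j|\ge\delta/(2k)$ at some point there. Since $g_0\in\mathscr C^{1/2}$, we have $|g_0-g|\ge\delta/(4k)$ on a subinterval of $I_j$ of length $ck^{-2}$. Thus on $B_n$
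\[
ck^{-3}\le\|g-g_0\|_1\le2h(g,g_0)\le Cn^{-1/4},
\]
which gives $k\ge cn^{1/12}$.
\end{proof}

\section{Efficiency}

Let $\hat T=\theta_0+\Pn\tT$, so that $\sqrt n(\hat T-\theta_0)$ converges in law to $N(0,V)$. As in \cite{CR,WH}, the \emph{BvM theorem holds} if the bounded Lipschitz distance between the posterior law of $\sqrt n(T(g)-\hat T)$ and $N(0,V)$ tends to zero in probability.

From now on $(k,g)$ is a draw from the posterior, and $o_p$ and $O_p$ refer to the joint law of the sample and the draw. Adding a variable $Y_n=o_p(1)$ moves a posterior law by at most $E[\min(|Y_n|,2)\mid\X]$ in bounded Lipschitz distance. This tends to zero in mean, so such terms can be ignored.

\subsection{Bernstein-von Mises Theorem for BMH}

The effect of binning on $\hat T$ is measured by
\[
\Delta_m=\sqrt n\,\Pn(\tT_{[m]}-\tT).
\]
For fixed $m$, the function $\tT_{[m]}-\tT$ integrates to zero on each bin, so
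\begin{equation}\label{eq:mean}
E\Delta_m=\sqrt n\int(\tT_{[m]}-\tT)(g_0-g_{0[m]}).
\end{equation}
This is the bias identified in \cite{CR}. For linear functionals and deterministic $k$, the sufficiency of the condition below appears in \cite[Proposition 2.5]{LTCR}.

\begin{Theorem}\label{thm:iff}
Assume A1--A4. For either prior, the BvM theorem holds if and only if $\Delta_k=o_p(1)$.
\end{Theorem}

\begin{proof}
Given $\X$ and $k$, the vector $\omega$ is Dirichlet with parameters $\alpha_{j,k}+N_j$. To generate it, take standard exponential variables $\xi_1,\ldots,\xi_n$, independent of each other and of $(\X,k)$. Given all these, take independent $\Gamma_j\sim{\rm Gamma}(\alpha_{j,k},1)$ and set
\[
\omega_j=\frac1S\Big(\Gamma_j+\sum_{i:X_i\in I_j}\xi_i\Big),\qquad S=\sum_j\Gamma_j+\sum_i\xi_i .
\]
Let $\tau_j$ be the value of $\tT_{[k]}$ on $I_j$. Since $\int\tT g=\sum_j\omega_j\tau_j$, we have the identity
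\begin{equation}\label{eq:identity}
\frac{S}{\sqrt n}\int\tT g=\sqrt n\,\Pn\tT+\Delta_k+W_n+R_n+\frac1{\sqrt n}\sum_j\Gamma_j\tau_j,
\end{equation}
where
\[
W_n=\frac1{\sqrt n}\sum_i(\xi_i-1)\tT(X_i),\qquad R_n=\frac1{\sqrt n}\sum_i(\xi_i-1)(\tT_{[k]}-\tT)(X_i).
\]
The function $\tT$ is bounded and $\Pn(\tT\tT^\top)\to V$ almost surely. By Lyapunov's central limit theorem, the law of $W_n$ given $\X$ therefore converges to $N(0,V)$ almost surely.

The last two terms in (\ref{eq:identity}) are negligible. First, $E[\sum_j\Gamma_j\mid\X,k]\le c_2k=o_p(\sqrt n)$ by Lemma \ref{lem:conc}. Hence the last term is $o_p(1)$ and $S/n=1+o_p(1)$. Second, $E[|R_n|^2\mid\X,k]=\Pn\phi_k$, where the functions $\phi_m=|\tT_{[m]}-\tT|^2$ are uniformly bounded. Bounding a maximum by a sum gives
\[
E\max_{m\le K_n}(\Pn\phi_m-G_0\phi_m)^2\le CK_n/n\to0.
\]
Also $G_0\phi_m\to0$ as $m\to\infty$, because $u_{[m]}\to u$ in $L_2$ for continuous $u$, and hence for all $u\in L_2$. Since $cn^{1/12}\le k\le K_n$ with probability tending to one, $R_n=o_p(1)$.

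By Lemma \ref{lem:conc}, $\sqrt n\,h^2(g,g_0)=o_p(1)$. As $\sqrt n\,\Pn\tT$ and $W_n$ are $O_p(1)$, Lemma \ref{lem:T} and (\ref{eq:identity}) give
\begin{equation}\label{eq:main}
\sqrt n\,(T(g)-\hat T)=W_n+\Delta_k+o_p(1+|\Delta_k|).
\end{equation}
If $\Delta_k=o_p(1)$, this proves the BvM theorem.

Conversely, suppose the BvM theorem holds. The left side of (\ref{eq:main}) is then $O_p(1)$, so $\Delta_k=O_p(1)$ and the remainder is $o_p(1)$. Given $\X$, the variables $W_n$ and $\Delta_k$ are independent, and the laws of $W_n$ and $W_n+\Delta_k$ both tend to $N(0,V)$ in probability. Dividing characteristic functions gives $E[e^{it^\top\Delta_k}\mid\X]\to1$ in probability for each $t$. Taking expectations and applying L\'evy's continuity theorem gives $\Delta_k=o_p(1)$.
\end{proof}

The next result is the corrected form of Theorem 4 of \cite{WH}.

\begin{Theorem}\label{thm:bvm}
Assume A1--A4 and $\tT\in\mathscr C^\gamma$. If $\gamma>1/2$, the BvM theorem holds for both $\pi_1$ and $\pi_2$. For $\pi_1$ it is enough that $\beta+\gamma>1$. When $g_0=f_{\theta_0}$, the limiting variance is $I(\theta_0)^{-1}$.
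\end{Theorem}

\begin{proof}
The draw lies in $B_n$ with probability tending to one, so Lemma \ref{lem:bias} below verifies the condition of Theorem \ref{thm:iff}. The variance was computed in Section 2.1.
\end{proof}

\begin{Lemma}\label{lem:bias}
Under the conditions of Theorem \ref{thm:bvm}, $\sup_{(k,g)\in B_n}|\Delta_k|=o_p(1)$.
\end{Lemma}

\begin{proof}
We have $\|\tT_{[m]}-\tT\|_\infty\le Cm^{-\gamma}$. Under $\pi_1$, the variance of $\Delta_{K_n}$ is $O(K_n^{-2\gamma})$, and by (\ref{eq:mean}) its mean is $O(\sqrt nK_n^{-\beta-\gamma})$. Both tend to zero.

Under $\pi_2$, let $(k,g)\in B_n$ with $n$ large, so that every multiple of $k$ has positive prior mass. For $m=2^lk$ put $u_m=\tT_{[2m]}-\tT_{[m]}$. This function is constant on each of the $2m$ bins, so $\Pn u_m=\int u_m\hat g_{2m}$. It integrates to zero on each of the $m$ bins, where $g$ is constant, so $\int u_mg=0$. By (\ref{eq:fit}),
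\[
\sqrt n\,|\Pn u_m|\le\sqrt n\,\|u_m\|_\infty\|\hat g_{2m}-g\|_1\le Cm^{1/2-\gamma}\sqrt{\log(nm)}.
\]
The series $\sum_{l\ge0}u_{2^lk}$ converges uniformly to $\tT-\tT_{[k]}$. Since $\gamma>1/2$ and $k\le n$, summing over $l$ gives
\[
|\Delta_k|\le Ck^{1/2-\gamma}\sqrt{\log n}.
\]
This tends to zero uniformly over $k\ge cn^{1/12}$.
\end{proof}

\subsection{Asymptotic Normality of MHB}

The same lemmas give the counterpart of Theorem 3 of \cite{WH}.

\begin{Theorem}
Under the conditions of Theorem \ref{thm:bvm}, $T(g_n^*)=\hat T+o_p(n^{-1/2})$. Hence $\sqrt n(T(g_n^*)-\theta_0)$ converges in law to $N(0,V)$.
\end{Theorem}

\begin{proof}
The function $h^2(\cdot,g_0)$ is convex and bounded by $2$. Lemma \ref{lem:conc} therefore gives
$h^2(g_n^*,g_0)\le E[h^2(g,g_0)\mid\X]=o_p(n^{-1/2})$. The formula for the Dirichlet mean gives
\[
E\Big[\int\tT g\Bigm|\X,k\Big]=\frac{\sum_j(\alpha_{j,k}+N_j)\tau_j}{\sum_j\alpha_{j,k}+n}=\Pn\tT+\frac{\Delta_k}{\sqrt n}+O(k/n).
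\]
We average this over the posterior of $k$. The left side is bounded, so the values of $k$ that do not occur in $B_n$ contribute $O_p(1/n)$. Applying $k\le K_n$ and Lemma \ref{lem:bias} to the others, we obtain $\int\tT g_n^*=\Pn\tT+o_p(n^{-1/2})$. The result follows from Lemma \ref{lem:T}.
\end{proof}

\section{Counterexamples}

Theorem \ref{thm:bvm} has two hypotheses that are absent from \cite{WH}: condition A4 and the smoothness of $\tT$. We show that neither can be dropped, even for a correctly specified model. Let $g_0$ satisfy A3, and let $\psi\ne0$ be continuous with $G_0\psi=0$. The family
\[
f_\theta=(1+\theta\psi)g_0,\qquad|\theta|\le1/(2\|\psi\|_\infty),
\]
is identifiable and bounded away from zero and infinity. It satisfies A1 and A2 with $\theta_0=0$ and $\tT=\psi/G_0\psi^2$.

\paragraph{The uniform density.}
Take $g_0=1$, $\psi(x)=2x-1$, and any prior $\pi_2$ with $p_1>0$. Here $EZ=1$ and $\pi_2(k=1\mid\X)=p_1/Z$. By Markov's inequality, $Z\le2$ with probability at least $1/2$. On that event the posterior of $T(g)$ has an atom of mass at least $p_1/2$ at $\theta_0$. Since $V>0$, the BvM theorem fails.

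\paragraph{A rough influence function.}
Let $e_l(x)=\cos(2\pi2^lx)$ and $w_s=\sum_{l\ge0}2^{-ls}e_l$ for $1/4\le s\le3/4$. This Weierstrass function lies in $\mathscr C^s$, since $\sum_l2^{-ls}\min(1,2^lt)\le Ct^s$ for $t>0$. Put $t_l=2^l/m$ and
\[
v_{s,m}=m^s\big(w_s-(w_s)_{[m]}\big)=\sum_lt_l^{-s}\big(e_l-(e_l)_{[m]}\big).
\]
Because $\|e_l-(e_l)_{[m]}\|\le C\min(1,t_l)$, we have, uniformly in $s$ and $m$,
\begin{equation}\label{eq:weier}
\|v_{s,m}\|+\|\partial_sv_{s,m}\|\le C\sum_l(1+|\log t_l|)\,t_l^{-s}\min(1,t_l)\le C.
\end{equation}
The step function $(w_{1/2})_{[m]}$ has total variation at most $Cm^{1/2}$. Integration by parts then gives $|\int(w_{1/2})_{[m]}e_l|\le Cm^{1/2}2^{-l}$, and so
\[
\|v_{1/2,m}\|\ge\int v_{1/2,m}\,e_l\ge\tfrac12t_l^{-1/2}-Ct_l^{-1}.
\]
Choosing $l$ with $t_l\in[M,2M)$, for a large fixed $M$, shows that $\|v_{1/2,m}\|\ge c$ for all $m$. Now let $\beta=1/2+\epsilon$ and $\gamma=1/2-2\epsilon$. By (\ref{eq:weier}), for every sufficiently small $\epsilon>0$ we have $\int v_{\beta,m}v_{\gamma,m}\ge c$ for all $m$.

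Take $g_0=1+w_\beta/4$, which is a positive density because $\|w_\beta\|_\infty<4$, and take $\psi=w_\gamma-G_0w_\gamma$. Conditions A1--A4 hold and $\tT\in\mathscr C^\gamma$. By (\ref{eq:mean}),
\[
|E\Delta_m|\ge c\sqrt n\,m^{-1+\epsilon}\ge cn^{\epsilon/2}\qquad\text{for all }m\le\sqrt n.
\]
The summands in $\Delta_m$ are uniformly bounded, so Hoeffding's inequality gives $P(|\Delta_m-E\Delta_m|>t)\le2e^{-ct^2}$. Hence $\max_{m\le\sqrt n}|\Delta_m-E\Delta_m|=O_p(\sqrt{\log n})$. By Lemma \ref{lem:conc}, $|\Delta_k|\to\infty$ in probability, and by Theorem \ref{thm:iff} the BvM theorem fails for both priors. As $\epsilon$ is arbitrarily small, no threshold for $\gamma$ below $1/2$ is valid for all $\beta>1/2$.

\section{Discussion}

The second example locates a gap in the original argument. The proof of Lemma 3 in \cite{WH} bounds the integral in (\ref{eq:mean}) by a multiple of $h^2(g_0,g_{0[m]})$, which does not follow from the boundedness of $\tT$. That bound is valid when $\tT$ is a Lipschitz function of $g_0$, as for the nonlinear functionals in Examples 4.2--4.4 of \cite{CR}. In that situation $\tT\in\mathscr C^\beta$, and $\tT\ne0$ forces $g_0$ to be nonuniform, so Theorem \ref{thm:bvm} applies with no further assumption.

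The bias caused by a random number of bins is usually treated case by case \cite{CR}, or removed by a self-similarity assumption on the truth, as in \cite{Rockova} for regression trees. Here (\ref{eq:fit}) bounds the bias and its random fluctuation together, one sample at a time. That inequality uses only the nesting of the partitions and the lower bound (\ref{eq:Z}) on the marginal likelihood, so it may be useful for other priors on nested models. We have not settled the boundary case $\gamma=1/2$ under $\pi_2$, beyond the criterion of Theorem \ref{thm:iff}.

\begin{thebibliography}{99}
\bibitem{Beran} R. Beran. Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.}, 5:445--463, 1977.
\bibitem{BG} S. Boucheron and E. Gassiat. A Bernstein-von Mises theorem for discrete probability distributions. \emph{Electron. J. Stat.}, 3:114--148, 2009.
\bibitem{CR} I. Castillo and J. Rousseau. A Bernstein-von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.}, 43:2353--2383, 2015.
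\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem{GGV} S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28:500--531, 2000.
\bibitem{HH} P. Hall and E. J. Hannan. On stochastic complexity and nonparametric density estimation. \emph{Biometrika}, 75:705--714, 1988.
\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1990.
\bibitem{LTCR} A. L'Huillier, L. Travis, I. Castillo and K. Ray. Semiparametric inference using fractional posteriors. arXiv:2301.08158, 2023.
\bibitem{Lo} A. Y. Lo. A large sample study of the Bayesian bootstrap. \emph{Ann. Statist.}, 15:360--375, 1987.
\bibitem{RV} K. Ray and A. W. van der Vaart. On the Bernstein-von Mises theorem for the Dirichlet process. \emph{Electron. J. Stat.}, 15, 2021. arXiv:2008.01130.
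\bibitem{RSY} J. Rissanen, T. P. Speed and B. Yu. Density estimation by stochastic complexity. \emph{IEEE Trans. Inform. Theory}, 38:315--323, 1992.
\bibitem{RR} V. Rivoirard and J. Rousseau. Bernstein-von Mises theorem for linear functionals of the density. \emph{Ann. Statist.}, 40:1489--1523, 2012.
\bibitem{Rockova} V. Ro\v{c}kov\'a. On semi-parametric Bernstein-von Mises theorems for BART. arXiv:1905.03735, 2019.
\bibitem{Rosa} P. Rosa. Semiparametric Bernstein-von Mises theorems from Stein's method. arXiv:2609.37939, 2026.
\bibitem{Rubin} D. B. Rubin. The Bayesian bootstrap. \emph{Ann. Statist.}, 9:130--134, 1981.
\bibitem{WH} Y. Wu and G. Hooker. Asymptotic properties for methods combining minimum Hellinger distance estimates and Bayesian nonparametric density estimates. arXiv:1810.08219, 2018.
\end{thebibliography}

\end{document}
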